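# Exact limits of network reconstruction under nonlinear deformations of the coupling functions

Claude

*Autonomous unpublished manuscript*

## Abstract

What temporal data reveal about a network depends on how well its coupling functions are known. Angulo et al. modeled this uncertainty by a group of invertible deformations that preserve pairwise interactions. Using its linear subgroup, they showed that persistent excitation is generically necessary for reconstruction, and they left the nonlinear case open. Here we give a necessary and sufficient condition for reconstructing any property under the full nonlinear group. It holds for noise-free data of finite multiplicity, which include steady states and generic smooth trajectories of finite duration.

For such generic trajectories on $n\ge3$ nodes the answer is explicit. Some nonconstant property of a node's incoming links can be reconstructed if and only if every deformed regressor is persistently exciting. A single parent can be identified exactly when a planar projection of the data has self-crossings of all $2^{n-3}$ possible types. If a node has two or more parents, any further incoming links can be added without changing the data. For $n\ge4$, the adjacency pattern is therefore generically impossible to reconstruct.

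---

The links of an ecological, genetic or neural network are rarely observed directly. They are usually inferred from the activity of the nodes, a task known as network reconstruction (NR) [1–3]. We consider $n$ scalar nodes obeying

$$\dot x_i=\sum_{j=1}^n a_{ij}f_{ij}(x_i,x_j)+u_i(t),\qquad i=1,\dots,n, \tag{1}$$

with continuous coupling functions $f_{ij}$, known inputs $u_i$ and interaction matrix $A=(a_{ij})$. The goal is to recover a *property* of $A$, such as its adjacency pattern, from trajectories recorded over a finite time.

Angulo, Moreno, Lippner, Barabási and Liu [1] assumed that the regressor $\boldsymbol f_i=(f_{i1},\dots,f_{in})^\top$ is known only up to a group of deformations. Their main result is that reconstructing any property generically requires *persistent excitation* (PE):

$$\ker\int\boldsymbol f_i(x(t))\,\boldsymbol f_i(x(t))^\top\,dt=\{0\}. \tag{2}$$

For linear deformations, PE also suffices to recover the adjacency pattern. For nonlinear deformations their conditions are only necessary, and they asked how much more information is lost.

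Later work treats other kinds of uncertainty. There are criteria for finite dictionaries [4] and for the classes of all continuous or all analytic vector fields [5]. Monotone regulation can be tested by comparing pairs of observations [6, 7], and such comparisons determine the wiring diagrams consistent with finitely many samples of a monotone map [8]. To our knowledge, the question of [1] has remained open.

Here we answer it for data of finite multiplicity, defined below. We first determine exactly which networks are indistinguishable (Theorems 1 and 2). We then list all properties that can be reconstructed from generic smooth data (Theorems 3 and 4). This replaces (2) by a strictly stronger condition, which is both necessary and sufficient for some nonconstant property to be reconstructible. Finally, we show that every case in the list occurs on an open set of data (Theorem 5 and Section F).

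## I. RESULTS

Fix a node and relabel it $0$. Label the other nodes $1,\dots,m$, where $m=n-1$. The observation times form a finite union $I$ of disjoint compact intervals, one for each experiment. Choose a reference regressor for the node, let $y(t)=(y_0,\dots,y_m)$ be its value along the data, and put $Y=y(I)$.

The largest group of continuous deformations that preserve pairwise interactions consists of the continuous maps

$$g(y)=\big(g_0(y_0),\,g_1(y_0,y_1),\,\dots,\,g_m(y_0,y_m)\big)$$

in which $g_0$ and every $g_j(c,\cdot)$ are homeomorphisms of $\mathbb R$ (SI-1).

A *model* is a pair $(v,g)$, where $v\in\mathbb R^n$ is a candidate row of $A$. Its *output* is the function $v^\top g$ on $Y$, which is its prediction for $\dot x_0-u_0$. Its *parent set* is $S=\{j\ge1:v_j\ne0\}$.

Two vectors are *indistinguishable* if they belong to models with the same output. A property *can be reconstructed* if it takes equal values on indistinguishable vectors. For linear $g$, this gives the same reconstructible properties as in [1]. Two matrices are indistinguishable when all corresponding rows are, so it suffices to study one node.

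Let $K$ be a compact interval containing all coordinates of the data. If $S\neq\emptyset$, the possible outputs of $v$ are exactly the functions

$$z=\sum_{j\in S}\sigma_j\psi_j(y_0,y_j),\qquad \sigma_j\in\{\pm1\}, \tag{3}$$

where each $\psi_j$ is continuous on $K^2$ and strictly increasing in its second argument (SI-1). When $y=x$, these are the pairwise systems in which each link is strictly activating or strictly inhibiting.

A *level* is a set $Y_c=\{p\in Y:p_0=c\}$. The data have *finite multiplicity* if $\sup_c|Y_c|<\infty$. This holds whenever each experiment is a steady state or has $y_0$ piecewise strictly monotone.

### A. Networks consistent with the data

A *contrast* is a finitely supported real function $\mu$ on one level whose values sum to zero. Write $\langle\mu,z\rangle=\sum_p\mu(p)z(p)$, and define the tail sums

$$R_j\mu(\xi)=\sum_{p:\,p_j>\xi}\mu(p).$$

We call $\mu$ *balanced on $S$* if $R_j\mu\equiv0$ for all $j\in S$. We call it *$\sigma$-ordered on $S$* if $\sigma_jR_j\mu\ge0$ for all $j\in S$. These notions depend only on how the coordinates are ordered within a level. Up to reversing signs $\sigma_j$, they do not depend on the reference regressor.

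**Theorem 1.** *Let the data have finite multiplicity, let $z:Y\to\mathbb R$ be continuous, and fix $S\ne\emptyset$ and $\sigma\in\{\pm1\}^S$. Then $z$ has the form (3) if and only if every contrast $\mu$ that is $\sigma$-ordered on $S$ satisfies $\langle\mu,z\rangle\ge0$, with strict inequality unless $\mu$ is balanced on $S$.*

On a single level, this is the linear duality that Scott used for additive measurement [9]. The additional step is to combine infinitely many levels into coupling functions that are jointly continuous and strictly monotone (SI-2).

### B. Necessary and sufficient condition to distinguish a property

Let $C$ and $D\ne\emptyset$ be disjoint subsets of $\{1,\dots,m\}$. We say that $C$ *masks* $D$ if, for some $\tau\in\{\pm1\}^D$, every contrast that is balanced on $C$ and $\tau$-ordered on $D$ is balanced on $D$.

**Theorem 2.** *Let the data have finite multiplicity.*

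*(a) Vectors with different parent sets $S$ and $T$ are indistinguishable if and only if $S\cap T$ masks the symmetric difference $S\triangle T$.*

*(b) Vectors with the same parent set are indistinguishable, with one exception: if $y_0$ is nonconstant, the zero vector is distinguishable from the nonzero vectors without parents.*

*(c) If $C$ masks $D$, the output of every model with parent set $C$ is also the output of a model with parent set $C\cup D$.*

A property can therefore be reconstructed exactly when it agrees on the indistinguishable pairs in (a) and (b). Two consequences are proved in SI-3. For the second, we say that the data have *universal PE* if (2) holds for every deformed regressor.

**Corollary.** *Let the data have finite multiplicity.*

*(a) The parent set can be reconstructed if and only if, for each $j\geq 1$, some contrast satisfies $R_j\mu\ge0$ and $R_j\mu\not\equiv0$, and is balanced on $\{1,\dots,m\}\setminus\{j\}$.*

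*(b) Universal PE holds if and only if $y_0$ is nonconstant and $\emptyset$ masks no set.*

### C. The properties that generic data determine

From now on $n\ge3$ and $y$ is smooth. A *$j$-crossing* is an unordered pair of distinct times at which the planar curve $(y_0,y_j)$ takes the same value. The data are in *general position* if:

- **(G1)** Wherever $\dot y_0=0$, we have $\ddot y_0\ne0$ and $\dot y_j\ne0$ for all $j\ge1$.
- **(G2)** Every crossing occurs at interior times of $I$ and is transversal, meaning that its two tangent vectors are independent.
- **(G3)** No level carries two crossings. Crossings with different $j$ count as different.

By (G1), such data have finite multiplicity. By (G3), the differences $y_k(t)-y_k(s)$ at a $j$-crossing $\{t,s\}$ are nonzero for all $k\notin\{0,j\}$. Their sign vector, taken up to overall sign, is the *signature* of the crossing. There are $2^{n-3}$ possible signatures. We call $j$ *resolved* if all of them occur among the $j$-crossings.

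**Theorem 3.** *Let $n\ge3$ and let the data be in general position.*

*(a) If a model has parent set $S$ with $|S|\ge2$, then for every $T\supseteq S$ some model with parent set $T$ has the same output.*

*(b) The output of a model with the single parent $j$ determines its parent set if and only if $j$ is resolved.*

*(c) Without universal PE, only constant properties can be reconstructed. With universal PE, a property can be reconstructed if and only if it is constant on each of the following classes:*

1. *the zero vector;*
2. *the nonzero vectors without parents;*
3. *for each resolved $j$, the vectors with parent set $\{j\}$;*
4. *all remaining vectors.*

For $n\ge4$, the last class contains parent sets of different sizes. Neither the adjacency pattern nor the number of parents can then be reconstructed. Under linear deformations, PE is enough to recover both.

The spurious links in (a) do not require large or irregular deformations.

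**Proposition.** *In Theorem 3(a), suppose that two of the functions in (3), $\psi_j$ and $\psi_k$, are smooth with positive derivative in the second argument. Then there are smooth $\alpha,\beta$ such that, for all small $\varepsilon>0$, adding*

$$\varepsilon\Big[\sum_{l\in T\setminus S}y_l-\alpha(y_0,y_j)-\beta(y_0,y_k)\Big] \tag{4}$$

*to (3) gives a model with parent set $T$ and the same output.*

Both statements are proved in SI-4.

### D. General position is generic

Measured curves must solve (1), so we verify genericity for actual trajectories as well as for arbitrary curves. Openness and density refer to the $C^\infty$ topology.

**Theorem 4.** *Let $n\ge3$.*

*(a) General position holds for an open dense set of curves $y:I\to\mathbb R^n$. If a smooth system has a reference regressor that is a diffeomorphism onto its image, it holds for an open dense set of the inputs and initial states whose trajectories exist on $I$.*

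*(b) Fix parent sets $S_l$ for all nodes, a compact box and one compact time interval. Consider the uncontrolled systems*

$$\dot x_l=F_l(x)=F_{ll}(x_l)+\sum_{r\in S_l}F_{lr}(x_l,x_r),$$

*whose terms are smooth on the box, with $F_{ll}'$ and $\partial F_{lr}/\partial x_r$ nowhere zero. Among the couplings and initial states whose trajectory stays in the interior of the box, an open dense set gives general position at every node, with $y=x$.*

*(c) If $y$ is real analytic, steady states included, then for almost every $Q\in\mathbb R^{n\times n}$ the data $Qy$ satisfy the conclusion of Theorem 3(a).*

The proof is in SI-5. Part (c) perturbs the regressor along fixed data, as is done in [1].

Part (b) and the Proposition have a direct dynamical meaning. For a generic system in (b), any links can be added into nodes that already have two parents. An arbitrarily small smooth change of the couplings then leaves the recorded trajectory exactly as it was.

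### E. Existing links can be confirmed

The next result shows that the limits above are attained (SI-6).

**Theorem 5.** *Let $n\ge3$.*

*(a) For every $J\subseteq\{1,\dots,m\}$ and a suitable number of experiments, there is a nonempty open set of data in general position, with universal PE, whose resolved nodes are exactly those in $J$. Each $j\in J$ has exactly $2^{n-3}$ crossings.*

*(b) For every model with parent set $S$, there is a nonempty open set of curves $y$ along which every model with the same output has a parent set containing $S$.*

Theorems 3–5 give a sharp dichotomy. **The parent set of a model is determined by its output on some nonempty open set of smooth data if and only if the model has $0$, $1$ or $n-1$ parents.**

Part (b) also shows how prior knowledge helps. On those data, knowing the number of parents is enough to determine them.

### F. Example

Take $y=x$ and the uncoupled system $\dot x_l=-(l+1)x_l$, for $l=0,\dots,m$, with trajectory $x_l=e^{-(l+1)t}$. These functions are linearly independent, so PE holds. Yet for arbitrary weights $a_l$ the same trajectory satisfies

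$$\dot x_0=-x_0+\sum_{l=1}^m a_l\,\big(x_l-x_0^{\,l+1}\big).$$

Here $\dot y_0<0$, so every nonempty level is one point and every contrast vanishes. Universal PE fails, and no nonconstant property of this row can be reconstructed. Both PE and $\dot y_0<0$ persist under small perturbations. Universal PE is thus strictly stronger than PE on an open set of data.

## II. DISCUSSION

Linear deformations leave two generic cases, according to whether PE holds [1]. Nonlinear deformations leave $2^{n-1}+1$: either universal PE fails, or it holds with any one set of resolved nodes. Different properties then require different data. Detecting that a node has a parent needs no crossings. Identifying a single parent needs $2^{n-3}$ crossings. Excluding a third parent, when two are present, is generically impossible.

Universal PE is also harder to check than PE. Given a sign pattern with rows $b_1,\dots,b_q$, where $q\ge2$, take the data points $(c,0)$ and $(c,b_c)$ for $c=1,\dots,q$. Then $\emptyset$ masks $D$ with signs $\tau$ exactly when, in each row, the numbers $\tau_jb_{cj}$ with $j\in D$ all vanish or include both signs. Such $D$ and $\tau$ exist exactly when some matrix with this sign pattern has dependent columns. Deciding this is NP-complete [10]. Our signature count is likewise related to the theory of $L$-matrices [10, 11].

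Several ingredients have precedents. Comparing observations through the signs of their differences appears in [6–8]. Theorem 5(b) is an additive analogue of Theorem 3.6 in [8]. In that work, consistency allows unused links by definition, whereas every added link in Theorem 3(a) is active. Contrasts balanced in two coordinates are related to the closed paths of additive approximation theory [12]. Joly [13] used transversality within a fixed network class to prove generic observability.

Our results assume exact observations of all nodes over a finite time. The exact criterion is not proved for infinite multiplicity, which occurs, for instance, if $y_0$ is clamped while other coordinates move. Smaller families of couplings, such as analytic deformations or finite dictionaries, may permit more reconstruction. The results of [1] for exactly known couplings are unaffected.

## SUPPLEMENTARY INFORMATION

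### SI-1. The group and its outputs

Suppose that $g$ sends pairwise regressors to pairwise regressors. Applying it to the regressor $y=x$ shows that $g_0$ depends only on $y_0$, and $g_j$ only on $(y_0,y_j)$. In a group the inverse has the same form, so $g_0$ and each $g_j(c,\cdot)$ are homeomorphisms. Conversely, such maps are continuous bijections of $\mathbb R^n$. Their inverses have the same form and are continuous by invariance of domain.

By continuity, the direction of monotonicity of $g_j(c,\cdot)$ does not depend on $c$. If $S\neq\emptyset$, absorbing $v_0g_0(y_0)$ into one parent term therefore gives (3).

Conversely, given (3), subtract $v_0y_0$ from one term $\sigma_j\psi_j$. Extend each resulting $\psi_j$ beyond $K^2$, constantly in the first argument and with slope one in the second. Set $g_j=\sigma_j\psi_j/v_j$ for $j\in S$, and $g_j=y_j$ otherwise. Then $(v,g)$ has output (3).

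If $S=\emptyset$, the output is zero when $v=0$, and otherwise a strictly monotone function of $y_0$. These observations prove Theorem 2(b).

### SI-2. Proof of Theorem 1

**Necessity.** Let $\mu$ be a contrast, and let $\xi_1<\dots<\xi_r$ be the values of $p_j$ on its support. For any function $\psi$, summation by parts gives

$$\sum_p\mu(p)\psi(p_j)=\sum_{a<r}R_j\mu(\xi_a)\,\big[\psi(\xi_{a+1})-\psi(\xi_a)\big]. \tag{5}$$

Apply (5) to each term of (3). This direction does not use finite multiplicity.

**Sufficiency.** We use three classical results.

- *Cone duality* [14, §§6, 11]. Let a cone in a Euclidean space have finitely many generators. A vector $z$ is a combination of all of them with positive coefficients if and only if every linear functional that is nonnegative on the cone is nonnegative at $z$, and is positive at $z$ unless it vanishes on the cone.
- *Hoffman's bound* [15]. For each matrix $B$ there is a constant $H$ such that, whenever $\{w:Bw\le b\}$ is nonempty, every $w^0$ is within $H\|(Bw^0-b)_+\|_\infty$ of it in the maximum norm.
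- *Michael's theorem* [16]. A lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through any prescribed point of its graph.

For $c\in K$, let $\Phi(c)\subset C(K)^S$ be the set of tuples of nondecreasing continuous functions satisfying

$$\sum_{j\in S}\sigma_j\psi_j(p_j)=z(p)\qquad\text{for all }p\in Y_c.$$

This set is closed and convex.

*Step 1: each $\Phi(c)$ contains a strictly increasing tuple.* This is clear if $Y_c$ is empty. Otherwise, consider the cone in $\mathbb R^{Y_c}$ generated by the constants $\pm1$ and the step functions $\sigma_j\mathbf 1[p_j>\xi]$, for $j\in S$ and $\xi\in\mathbb R$. There are finitely many distinct generators.

The functionals nonnegative on this cone are the $\sigma$-ordered contrasts. Those vanishing on it are the balanced contrasts. By cone duality, $z|_{Y_c}$ is a constant plus a combination of all the step functions with positive coefficients. Collecting the steps for each $j$ and interpolating gives the required tuple.

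*Step 2: $\Phi$ is lower semicontinuous.* Fix $\psi\in\Phi(c)$, and let

$$\eta(c')=\max_{p\in Y_{c'}}\Big|\sum_{j\in S}\sigma_j\psi_j(p_j)-z(p)\Big|,$$

with value zero on empty levels. The residual is continuous on the compact set $Y$ and vanishes on $Y_c$. Hence $\eta(c')\to0$ as $c'\to c$.

On $Y_{c'}$, consider the linear system

$$w_{pj}\le w_{qj}\ \text{ whenever }p_j\le q_j,\qquad \sum_{j\in S}\sigma_jw_{pj}=z(p).$$

It is feasible by Step 1. Its coefficient matrix depends only on $|Y_{c'}|$ and the orderings of the coordinates. Finite multiplicity leaves finitely many such matrices, so one Hoffman constant $H$ works for all $c'$.

The values $\psi_j(p_j)$ satisfy the order constraints and violate the equations by at most $\eta=\eta(c')$. Thus some solution has $|w_{pj}-\psi_j(p_j)|\le H\eta$. Choose nondecreasing continuous functions $\chi_j$ with $\chi_j(p_j)=w_{pj}$, and set

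$$\psi_j'=\operatorname{median}\big(\psi_j-H\eta,\ \chi_j,\ \psi_j+H\eta\big).$$

Then $\psi'\in\Phi(c')$ and $\|\psi'-\psi\|_\infty\le H\eta$, as required.

*Step 3: some selection is strictly increasing everywhere.* The continuous selections of $\Phi$ form a nonempty closed convex subset of the separable space $C(K^2)^S$. Choose a dense sequence $\Psi^k$ in this subset. Choose weights $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|\Psi^k\|<\infty$. Then $\Psi=\sum\lambda_k\Psi^k$ is a continuous selection.

Fix $c$, $j$ and $\xi<\xi'$. By Step 1 and Michael's theorem, the $j$th component of some selection has a positive increment from $(c,\xi)$ to $(c,\xi')$. By density, so does that of some $\Psi^k$. All the other increments are nonnegative, so $\Psi_j(c,\xi)<\Psi_j(c,\xi')$. Thus $\Psi$ gives (3). ∎

### SI-3. Proof of Theorem 2 and the Corollary

Part (b) was proved in SI-1. For (a), put $C=S\cap T$ and $D=S\triangle T$.

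Suppose that two models with these parent sets, and with signs $\sigma$ and $\sigma'$, have equal outputs. Set $\tau=\sigma$ on $S\setminus T$ and $\tau=-\sigma'$ on $T\setminus S$. Pair the difference of the outputs with a contrast that is balanced on $C$ and $\tau$-ordered on $D$. By (5), only the terms in $D$ survive, and they are nonnegative. Their sum is zero, so the contrast is balanced on $D$. Hence $C$ masks $D$.

Conversely, suppose that $C$ masks $D$ with signs $\tau$. Duplicate each coordinate in $C$ and give its two copies opposite signs. A contrast ordered in both copies is balanced in that coordinate. Theorem 1 therefore applies to $z=0$ on the enlarged data, and gives

$$\sum_{j\in C}\psi_j+\sum_{j\in S\setminus T}\tau_j\psi_j=\sum_{j\in C}\psi_j'-\sum_{j\in T\setminus S}\tau_j\psi_j\qquad\text{on }Y.$$

By SI-1, the two sides are outputs of the two vectors. If one vector $v$ has no parents, first add $v_0y_0$ to both sides.

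For (c), let $z$ be the output of a model with parent set $C$ and signs $\sigma$. Let $\mu$ be $(\sigma,\tau)$-ordered on $C\cup D$. By (5), $\langle\mu,z\rangle\ge0$, and equality forces balance on $C$. Masking then forces balance on $D$. Theorem 1 gives the required model.

For part (a) of the Corollary, suppose that the stated contrasts exist. Given $C$, $D$ and $\tau$, choose $j\in D$ and multiply its contrast by $\tau_j$. The result is balanced on $C$, and it is ordered but not balanced on $D$. So no masking occurs. If the contrast does not exist for some $j$, then $\{1,\dots,m\}\setminus\{j\}$ masks $\{j\}$.

For part (b), PE of a deformed regressor means that $v^\top g$ vanishes on $Y$ only for $v=0$. Universal PE thus says that zero is distinguishable from every other vector. Now apply Theorem 2. ∎

### SI-4. Proof of Theorem 3 and the Proposition

By (G1), each curve $(y_0,y_j)$ is an immersion, so the two times of a crossing stay a positive distance apart. By (G2) and compactness, there are finitely many crossings. We use two observations.

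**(i)** *A contrast balanced in coordinate $j$ is zero, or a multiple of $\delta_{y(t)}-\delta_{y(s)}$ for a $j$-crossing $\{t,s\}$.* Balance means that the weights sum to zero at each value of $p_j$, so this follows from (G3). The tail sum $R_k$ of this difference has the sign of $y_k(t)-y_k(s)$.

**(ii)** *If a $j$-crossing exists, then $\emptyset$ does not mask $\{j\}$.* By (G2), one branch of the crossing has $\dot y_0\ne0$ and meets all nearby levels. By (G1), the other branch meets infinitely many of those levels. Only finitely many of the resulting pairs are crossings. Hence some level contains two different values of $p_j$, and these give an ordered, unbalanced contrast for either sign.

**Part (a).** By (i) and (G3), a contrast balanced in two coordinates is zero. Thus $S$ masks every nonempty set disjoint from it, and Theorem 2(c) applies.

**Part (b).** Suppose that a signature $\pm\tau$ is missing. By (i), no nonzero contrast is balanced in $j$ and $\tau$-ordered on all the other coordinates. So $\{j\}$ masks its complement. By Theorem 2(c), the output is also produced by a model with all $m$ parents.

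Suppose instead that $j$ is resolved. Let $C\subseteq\{j\}$, let $D\not\subseteq\{j\}$ be disjoint from $C$, and let $\tau\in\{\pm1\}^D$. Some $j$-crossing has a signature that agrees with $\tau$ on $D\setminus\{j\}$. It gives a contrast that is balanced in $j$, and is $\tau$-ordered but not balanced on $D$. Together with (ii), this shows that

$$\text{if $j$ is resolved, neither $\emptyset$ nor $\{j\}$ masks any set.} \tag{6}$$

By Theorem 2(a), the parent set $\{j\}$ is distinguishable from every other parent set.

**Part (c).** By the preceding arguments, every vector with at least two parents, or with one unresolved parent, is indistinguishable from the vectors with all $m$ parents.

If universal PE holds, the Corollary, Theorem 2 and (6) show that no indistinguishable pair joins two of the listed classes. Theorem 2(b) connects the vectors within each class of the first three kinds.

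If universal PE fails, then $\emptyset$ masks some $D$, because $y_0$ is nonconstant. By (6), no node is resolved. Vectors without parents are indistinguishable from those with parent set $D$. All vectors are therefore connected by chains of indistinguishable pairs. ∎

**Proof of the Proposition.** We first show that a smooth function $h$ on $I$ that vanishes near all $j$-crossing times has the form $\alpha(y_0,y_j)$ with $\alpha$ smooth. Near a crossing point in the plane, take $\alpha=0$. Any other point of the curve has one preimage, and the immersion is an embedding near that time. So $h$ extends smoothly to a small neighborhood of the point. A partition of unity combines these local extensions.

By (G3), the $j$-crossing times and the $k$-crossing times form disjoint finite sets. Choose a smooth $\chi$ that equals zero near the first set and one near the second. With $h=\sum_{l\in T\setminus S}y_l$, write

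$$\chi h=\alpha(y_0,y_j),\qquad (1-\chi)h=\beta(y_0,y_k).$$

Then (4) vanishes on the data. For small $\varepsilon$, the two modified terms remain strictly monotone on $K^2$. ∎

### SI-5. Proof of Theorem 4

**Openness.** Condition (G1) is open. It gives a lower bound on the separation of crossing times that is uniform among nearby curves. By compactness and the implicit function theorem, transversal interior crossings move continuously and no new ones appear. Hence (G2) and (G3) persist.

**A criterion for density.** The curves in (a) and (b) are parametrized by open subsets of Fréchet spaces. Call a parameter *steerable* if, for any distinct times $t_1,\dots,t_q$, the map from parameters to $(y(t_1),\dots,y(t_q))$ has surjective differential there. We claim that general position is dense in any open set of steerable parameters satisfying (G1).

A failure of (G2) or (G3) has one of three forms:

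- a nontransversal solution of two equations in two distinct times;
- a crossing at an endpoint, which solves two equations in at most one free time;
- two crossings on one level, involving $q\le4$ distinct times.

The last case imposes $q+1$ independent linear equations on the sampled values: $q-1$ for the common level and two for the crossings.

Restrict the tuples of distinct times to a compact set. Absence of these failures is then an open condition. By steerability and compactness, one finite-dimensional family of variations makes the equations submersive near that set. The parametric transversality theorem [17] says that almost every member of such a family has zero as a regular value. Applied on each face of $I^q$, it excludes all three failures. Exhausting the tuples by countably many compact sets and applying Baire's theorem proves the claim.

**Part (a).** Add a small linear function $b_lt$ to each $y_l$. By Sard's theorem, we can take $-b_0$ to be a regular value of $\dot y_0$. We then choose the other $b_l$ to avoid finitely many values. This gives (G1). Polynomial interpolation shows that every curve is steerable, so the criterion applies.

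For a fixed system $\dot x=F(x)+u$, the formula $u=\dot x-F(x)$ gives a homeomorphism between curves $x$ and pairs of inputs and initial states. Composing with the regressor proves the second statement.

**Part (b).** The variations must now preserve the graph.

*Step 1: obtaining (G1).* By Sard's theorem, we can add small constants to the $F_{ll}$ so that zero is a regular value of each $F_l$ and of each pair $(F_l,F_r)$ with $l\ne r$. The flow is a local diffeomorphism in the initial state. Almost every nearby trajectory is therefore transversal to these zero sets.

Consequently, no two velocities vanish together, and $\ddot x_l\ne0$ wherever $\dot x_l=0$. This is (G1) at every node. For a node without parents, $\ddot x_l=F_{ll}'\dot x_l$, so $\dot x_l$ never vanishes.

Set $\pi_l=x_l$ if $l$ has no parents. Otherwise set $\pi_l=(x_l,x_r)$ for one fixed parent $r$. Each curve $\pi_l(t)$ is an immersion, and it is injective in the first case. There are $h>0$ and a neighborhood $U$ of the perturbed parameter on which all these statements hold and each $\pi_l$ is injective on time intervals of length $h$. It suffices to find an open dense set of steerable parameters in $U$.

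*Step 2: variations localized in time.* Let $I'$ be an initial subinterval of $I$. Call an interior time $w$ *simple in $I'$* if, for every $l$, the value $\pi_l(w)$ occurs at no other time in $I'$.

Add $\theta_lb_l(\pi_l)$ to $F_l$, where $b_l\ge0$ is a smooth bump at $\pi_l(w)$ normalized by $\int_{I'}b_l(\pi_l(t))\,dt=1$. For small $\theta$, the system stays in the class. As the supports shrink, these integrands concentrate at $w$.

Fix $\eta>0$. By the variational equation, $\partial x(t)/\partial\theta$ at $\theta=0$ eventually vanishes for $t\le w-\eta$. For $t\in I'$ with $t\ge w+\eta$, it converges uniformly to the invertible transition matrix from $w$ to $t$. A narrow variation at $w$ thus fixes earlier states and moves each later state in all directions.

*Step 3: making almost all times simple.* Divide $I$ into consecutive closed intervals $I_1,\dots,I_N$ of length at most $h/2$. Let $U_q\subseteq U$ consist of the parameters for which all self-intersections of the curves $\pi_l$ on $I_1\cup\dots\cup I_q$ are transversal. Such intersections are finite in number. Each $U_q$ is open, and $U_1=U$.

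Given a parameter in $U_q$, choose an interior time $w$ of $I_q$ that belongs to none of these intersections. By the choice of $h$, it is simple in $I_1\cup\dots\cup I_{q+1}$. A narrow variation at $w$ fixes the trajectory on $I_1\cup\dots\cup I_{q-1}$ and moves each state on $I_{q+1}$ in all directions.

For almost all small $\theta$, the intersections between these two parts are transversal. There are none within $I_q\cup I_{q+1}$, and those within $I_1\cup\dots\cup I_q$ remain transversal. Hence $U_{q+1}$ is dense in $U_q$, so $U_N$ is open and dense in $U$.

*Step 4: steerability.* On $U_N$, all but finitely many times are simple in $I$. Given $t_1<\dots<t_q$, vary the initial state and place one narrow variation in each gap $(t_a,t_{a+1})$. The resulting differential is block triangular with invertible diagonal blocks. The density criterion now applies at every node.

**Part (c).** Let $Q_0,\dots,Q_m$ be the rows of $Q$. For almost every $Q_0$, the analytic function $Q_0y$ is nonconstant in every nonconstant experiment. The data $Qy$ then have finite multiplicity.

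Suppose that a nonzero contrast for $Qy$ is balanced in two coordinates $j\ne k$. A point in its support shares coordinate $j$ with another point of its level, and also shares coordinate $k$ with another point of its level. So there are nonzero differences $d=y(t)-y(s)$ and $d'=y(t)-y(s')$ with

$$Q_0d=Q_0d'=Q_jd=Q_kd'=0.$$

If $d$ and $d'$ are independent, these are four independent linear conditions on $Q$, depending smoothly on three times. If they are parallel, we get the three independent conditions $Q_0d=Q_jd=Q_kd=0$, depending on two times.

In either case, the possible matrices lie in a smooth image of a manifold of dimension $n^2-1$, which has measure zero. For all other $Q$, a contrast balanced in two coordinates vanishes, and Theorem 2(c) applies. ∎

### SI-6. Proof of Theorem 5

Fix a level $c$ and scales $r_1,\dots,r_m>0$. Define $2m$ points $p^{k,\pm}$ on this level by

$$p^{k,\pm}_k=\pm r_k,\qquad p^{k,\pm}_l=kr_l/n\quad(l\notin\{0,k\}).$$

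For $\tau\in\{\pm1\}^m$, put $\mu_\tau=\sum_k\tau_k(\delta_{p^{k,+}}-\delta_{p^{k,-}})$.

We claim that $\mu_\tau$ is $\tau$-ordered and unbalanced in every coordinate, even if each point is moved within the level by less than $r_l/(2n)$ in each coordinate $l$. The $l$th pair contributes $\tau_l$ to $R_l\mu_\tau$ between its two $l$th coordinates. Each other pair contributes at most one in absolute value, and only within distance $r_l/(2n)$ of $kr_l/n$. These small intervals are disjoint, lie between the coordinates of the $l$th pair, and exclude zero. Hence $\tau_lR_l\mu_\tau\ge0$ and $R_l\mu_\tau(0)=\tau_l$, which proves the claim.

If a curve passes through these points at interior times with $\dot y_0\ne0$, then every nearby curve contains a slightly moved copy of them on the same level.

**Part (a).** Move the $2m$ points slightly so that their $l$th coordinates are distinct for every $l\ge1$. Pass a short segment parallel to the $y_0$-axis through each point. These segments have no crossings. By the claim, $\emptyset$ masks no set, so universal PE holds.

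For each $j\in J$ and each signature $\pm\tau$, add the two segments

$$y_0=c'+t,\qquad y_j=\pm t,\qquad y_k=\pm\tau_k\quad(k\notin\{0,j\}),\qquad |t|\le1.$$

Choose the centers $c'$ so that different groups of segments occupy disjoint ranges of $y_0$. Each pair creates exactly one crossing, which is a $j$-crossing with the prescribed signature. Treating the segments as separate experiments gives data in general position. The crossings, their signatures and universal PE all persist under small perturbations.

**Part (b).** The case $S=\emptyset$ is trivial. Otherwise, write the model as in (3). At the unmoved points,

$$\langle\mu_\tau,z\rangle=\sum_{k\in S}\tau_k\sigma_k\big[\psi_k(c,r_k)-\psi_k(c,-r_k)\big].$$

For $j\in S$, take $r_j=1$ and make the other scales so small that the $j$th bracket exceeds the sum of the others. Then $\langle\mu_\tau,z\rangle$ has sign $\tau_j\sigma_j$ for every $\tau$. This remains true after small moves of the points.

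Choose a curve that passes transversally through one such configuration for each $j\in S$, and consider any sufficiently close curve. Suppose that a model with the same output has a parent set $T$ that omits some $j\in S$. Choose $\tau$ to agree with the signs of that model on $T$, and set $\tau_j=-\sigma_j$. On the configuration for $j$, applying (5) to that model gives $\langle\mu_\tau,z\rangle\ge0$. The preceding calculation gives $\langle\mu_\tau,z\rangle<0$, a contradiction. ∎
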